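# Logarithmic Regret for Fair Ad Auctions at Every Parity Level

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser in repeated second price auctions may have to keep the numbers of men and women it reaches within $K$ of each other at all times. When the competing bids have unknown distributions, Acharya proved regret $\tilde O(DT^{2/3})$ over $T$ slots with continuous bids, where $D\ge 2K$ is the diameter of the underlying MDP.

We determine the minimax regret under a nonparametric density condition. It is $\Theta(\log T)$ for all $1\le K\le T/960$, with constants that do not depend on $K$. The upper bound holds for every $K$, is measured against the best dynamic policy, and uses only the prices of auctions won. Without any condition on the distributions we obtain $\tilde O(\sqrt{KT})$, and show that order $\sqrt T$ is then unavoidable.

**Keywords:** *Fairness, Second price auctions, Online Learning, Censored feedback, Markov Decision Process*

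## 1 Introduction

Ad slots are sold by auction, and their price depends on who is looking at them. An advertiser that bids truthfully can therefore reach one group far more often than another. Nasr and Tschantz [12] proposed that the advertiser impose a **parity constraint** on itself, and computed its bids when the competition is known. Acharya [1] removed that knowledge. Adapting UCRL2 [10], that work proved regret $\tilde O(D\sqrt{AT})$ for $A$ discrete bids and $\tilde O(DT^{2/3})$ for continuous bids. We know of no later improvement for this model.

Logarithmic rates are known in neighbouring problems. For online linear programs, [11] and [3] obtain them with fully observed requests and resources that are never replenished. There a fluid relaxation is an accurate benchmark. When the state must stay in a bounded range, the fluid relaxation loses a fixed amount in every slot (see [13] for queues), and the learning guarantees of [14] against it are polynomial.

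Two works are closest to ours. Cao et al. [4] prove $O(\log^2T)$ for market making with fixed inventory limits and one unknown parameter. Heymann and Sakhi [9] study second price auctions with dynamic values. Over $N$ episodes they obtain $\tilde O(\log N)$ for piecewise linear primitives and $\tilde O(N^{1/3})$ for smooth ones. None of these results gives a nonparametric logarithmic bound that is uniform in the size of a two-sided constraint.

### 1.1 Contribution

We work with continuous bids and prove the following.

1. In regular markets (Definition 2), expected regret $O(\log T)$ is achievable with censored feedback, **uniformly in $K$** (Theorem 5).
2. This is optimal up to a constant for every $K\le T/960$, even if all prices are public (Theorem 6).
3. For arbitrary distributions, as in [1], the bound $\tilde O(DT^{2/3})$ improves to $\tilde O(\sqrt{KT})$. No logarithmic bound holds in that generality (Theorem 7).

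Several ingredients come from earlier work. The form of the optimal bid is from [12, 1]. The facts that plug-in bidding has quadratic loss, and that only prices below the largest optimal bid matter, appear in [9]. Weighting estimation errors by the stationary law of a birth and death chain is used in [2, 5] for square root bounds. Our wall rule pushes in inverse proportion to distance, like the policy of [13]. The gradient analysis is that of [8], and the threshold recursion in our lower bound is related to that of [6].

### 1.2 Organisation of the paper

Section 2 describes the platform, and Section 3 the optimal bids under full information. Section 4 states the learning results. Appendix A contains the algorithms and upper bounds, and Appendix B the lower bounds.

## 2 Ad auction platform

### 2.1 Auctions and the parity constraint

In each of $T\ge2$ independent slots, a user of gender $\theta\in\{m,f\}$ arrives with probability $p_\theta>0$. The advertiser sees the gender, then bids in $[0,1]$ or abstains. The highest competing bid $D_\theta\in[0,1]$ has cdf $g_\theta$. The advertiser wins if its bid is at least $D_\theta$. Its reward $r_t$ is then its value minus $D_\theta$, and is zero otherwise.

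Values lie in $[0,1]$, have means $v_\theta$, and are independent of the competing bids. As in the MDP of [1], a bid does not depend on the current draw of the value.

Let $k_t$ be the number of male users won minus the number of female users won before slot $t$. Put $\xi_t=k_{t+1}-k_t$.

**Definition 1 ($K$-parity).** The advertiser must keep $|k_t|\le K$. It therefore abstains on male users in state $K$ and on female users in state $-K$. The other states are *interior*.

### 2.2 System parameters

Put $X=v_m-D_m$ and $Y=D_f-v_f$. Using the **threshold** $x$ means bidding $v_m-x$ for a male user and $v_f+x$ for a female user. Bids above 1 are replaced by 1, and negative bids mean abstention. A male user is then won iff $X\ge x$, and a female user iff $Y\le x$. Define $I=[-v_f,v_m]$ and

$$a(x)=p_mP(X\ge x),\qquad b(x)=p_fP(Y\le x),\qquad \phi=a-b,$$

$$A(x)=\int_x^{v_m}a=p_m\mathbb E(X-x)^+,\qquad B(x)=\int_{-v_f}^xb=p_f\mathbb E(x-Y)^+,\qquad H=A+B.$$

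Thus $\phi(x)$ is the drift of an interior state under threshold $x$.

**Definition 2 (Regular market).** Let $0<\kappa\le1/4$. The market is *$\kappa$-regular* if:

1. $g_m$ and $g_f$ have densities bounded by $1/\kappa$;
2. some $\lambda^*$ satisfies $a(\lambda^*)=b(\lambda^*)\ge\kappa$;
3. $\phi(x)-\phi(x')\ge\kappa(x'-x)$ whenever $x<x'$ are within distance $\kappa$ of the segment joining $0$ and $\lambda^*$.

For example, suppose $0<v_m,v_f<1$, and both densities are bounded, continuous and positive on $(0,1)$. Then $\phi$ changes sign inside $I$, and $-\phi'$ is bounded away from zero on compact subsets of the interior of $I$. So the market is regular for some $\kappa$.

In a regular market $p_m,p_f\ge\kappa$, and $a,b,\phi$ are $1/\kappa$-Lipschitz. Put $\alpha=\kappa^2/2$. Since $\phi$ is non-increasing, every $\lambda^\circ$ between $0$ and $\lambda^*$ satisfies

$$(x-\lambda^\circ)\big(\phi(\lambda^\circ)-\phi(x)\big)\ge\alpha(x-\lambda^\circ)^2\qquad\text{for }|x-\lambda^\circ|\le2.\tag{2.1}$$

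**About notation.** The symbols $\lesssim$ and $\asymp$ hide positive constants depending only on $\kappa$. We write $\mathbb E_t$ for expectation given the history before slot $t$.

## 3 The full information model

### 3.1 The Bellman equation

For $-K\le k<K$, the **edge** $k$ joins states $k$ and $k+1$. The distances of an edge $k$ and a state $i$ to the boundary are

$$d_k=\min(K-k,\,K+1+k),\qquad \bar d_i=K+1-|i|.$$

A vector $x\in I^{2K}$ indexed by edges defines a policy: in state $i$, use threshold $x_i$ for males and $x_{i-1}$ for females. In formulas we set $x_K=v_m$ and $x_{-K-1}=-v_f$, so that $A(x_K)=B(x_{-K-1})=0$.

A **model** is a pair of measurable functions $\hat a:I\to[0,p_m]$ and $\hat b:I\to[0,p_f]$, not necessarily monotone. Their integrals $\hat A,\hat B$ are defined like $A,B$.

**Lemma 3.** *Every model has a solution $\hat\lambda\in I^{2K}$, $\hat\rho\in\mathbb R$ of*

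$$\hat A(\hat\lambda_i)+\hat B(\hat\lambda_{i-1})=\hat\rho\qquad(-K\le i\le K).\tag{3.1}$$

*Proof.* Consider the continuous map

$$\mathcal T(x)_k=x_k+\hat A(x_k)-\hat A(x_{k+1})+\hat B(x_{k-1})-\hat B(x_k).\tag{3.2}$$

The right side is non-decreasing in each of $x_{k-1},x_k,x_{k+1}$, because $\hat a+\hat b\le1$. When the three are equal it returns their common value. Hence $\mathcal T$ maps $I^{2K}$ into itself. Brouwer's theorem gives a fixed point, which solves (3.1). □

Let $(\lambda,\rho)$ solve (3.1) for the true model. For $x\in I^{2K}$ define $h_x(0)=0$ and $h_x(k)-h_x(k+1)=x_k$. Every policy satisfies

$$\mathbb E_t\big[r_t+h_x(k_{t+1})-h_x(k_t)\big]=A(x_{k_t})+B(x_{k_t-1})-\mathrm{gap}_t,\qquad \mathrm{gap}_t\ge0.\tag{3.3}$$

Indeed, a male decision in state $i$ that differs from that of $x$ loses $|X-x_i|$, and a differing female decision loses $|Y-x_{i-1}|$. In a regular market, a threshold error $w$ for gender $\theta$ contributes at most $p_\theta w^2/(2\kappa)$ to the gap.

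Let $\mathrm{OPT}_T$ be the largest expected total reward of a policy that knows $g_m,g_f$. Taking $x=\lambda$ in (3.3) shows that $\rho$ is the optimal average reward and that

$$\mathrm{OPT}_T\le T\rho+\max_i|h_\lambda(i)|.\tag{3.4}$$

Also $\mathbb E_t[r_t-x\xi_t]\le H(x)$ for each real $x$. Therefore

$$\rho\le H(x),\qquad \mathrm{OPT}_T\le TH(x)+K|x|.\tag{3.5}$$

### 3.2 Shape of the optimal bids

**Lemma 4.** *In a regular market put $\Delta_k=H(\lambda_k)-\rho$. There is $c_0=c_0(\kappa)>0$ such that, on every edge,*

$$a(\lambda_k),\,b(\lambda_k)\ge c_0,\qquad|\lambda_k-\lambda^*|\lesssim d_k^{-1},\qquad\lambda_{k+1}-\lambda_k\asymp\lambda_k-\lambda_{k-1}\asymp\Delta_k\asymp d_k^{-2}.$$

*Proof.* Equation (3.1) gives

$$\Delta_k=A(\lambda_k)-A(\lambda_{k+1})=B(\lambda_k)-B(\lambda_{k-1}).\tag{3.6}$$

Put $z_k=\lambda_k-\lambda^*$ and $W_k=|z_k|+\sqrt{H(\lambda^*)-\rho}$. Since $H'=-\phi$, (2.1) and the Lipschitz bound give $\Delta_k\asymp W_k^2$.

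On the last edge, $2a(\lambda_{K-1})\ge A(\lambda_{K-1})=\Delta_{K-1}\gtrsim z_{K-1}^2$. Also $a(\lambda_{K-1})\ge\kappa-|z_{K-1}|/\kappa$. Together these give $a(\lambda_{K-1})\gtrsim1$. By the Lipschitz bound, $\Delta_{K-1}\ge\kappa a(\lambda_{K-1})^2/2\gtrsim1$. Symmetrically, $b(\lambda_{-K})\gtrsim1$ and $\Delta_{-K}\gtrsim1$.

Now apply (3.6) inductively from $k=-K$. If $\Delta_k>0$ then $\lambda_{k+1}>\lambda_k$, and so $\Delta_{k+1}\ge b(\lambda_{-K})(\lambda_{k+1}-\lambda_k)>0$. Thus $\lambda_k$ increases with $k$, which proves the first claim. By (3.6) again,

$$z_{k+1}-z_k\asymp\Delta_k\asymp\Delta_{k+1}\asymp W_kW_{k+1}\qquad(k\le K-2).$$

It follows that $|1/W_{k+1}-1/W_k|\lesssim1$. Moreover, $1/W$ increases by at least a constant per step while $z\le0$, and decreases by at least a constant per step while $z\ge0$. On both end edges $W\asymp1$. Hence $1/W_k\asymp d_k$, which gives the other claims. The two outermost spacings are of constant order, since they are at least $\Delta_{-K}$ and $\Delta_{K-1}$ respectively. □

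## 4 Online Learning

### 4.1 Feedback and regret

The learner knows $K,T,p_\theta,v_\theta$, but not $g_m,g_f$. Under **censored feedback** (Type 2 in [1]) it sees the price only when it wins. Under **public feedback** (Type 1) it always sees the price. We define

$$\mathrm{Reg}(T)=\max(T\rho,\mathrm{OPT}_T)-\sum_{t=1}^Tr_t.$$

This is at least the regret $T\rho-\sum_tr_t$ studied in [1].

### 4.2 Regret bounds

**Theorem 5.** *For each $\kappa$ there are a constant $C_\kappa$ and an algorithm using censored feedback such that, in every $\kappa$-regular market and for all $K\ge1$ and $T\ge2$,*

$$\boxed{\mathbb E\,\mathrm{Reg}(T)\le C_\kappa\log T.}$$

**Theorem 6.** *There is an absolute $c>0$ with the following property. If $1\le K\le T/960$, every algorithm, even with public feedback, has $\mathrm{OPT}_T-\mathbb E\sum_tr_t\ge c\log T$ in some $\frac14$-regular market.*

Some restriction on $K$ is needed in Theorem 6, since truthful bidding is optimal when $K\ge T$.

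**Theorem 7.** *There are absolute constants $C,c>0$ such that the following hold when $g_m,g_f$ are arbitrary.*

*(a) For each $\delta\in(0,1)$, an algorithm using censored feedback has $\mathrm{Reg}(T)\le C\sqrt{T(K+\log(T/\delta))}$ with probability at least $1-\delta$.*

*(b) For $K=1$, every algorithm, even with public feedback, has $\mathrm{OPT}_T-\mathbb E\sum_tr_t\ge c\sqrt T-2$ in some market.*

The idea behind Theorem 5 is as follows. High bids are placed only near the boundary, and the state is within distance $d$ of the boundary for only a fraction $(d/K)^3$ of the time. High prices are therefore rarely observed. We show that their effect on regret is discounted by the same factor. After a short pilot phase, the advertiser's own bidding supplies all the data it needs.

## 5 Conclusion

In regular markets the cost of learning under $K$-parity is of order $\log T$, from $K=1$ up to $K$ proportional to $T$. Theorem 5 is a bound in expectation, its algorithm is given $\kappa$ and $T$, and we have not optimised its constant. We do not claim that the dependence on $K$ in Theorem 7(a) is optimal. The proofs use a one-dimensional state, so they do not cover parity among three or more groups.

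## Appendix A - Upper bounds on the regret

Sections A.1–A.6 prove Theorem 5. If $K\ge T$, truthful bidding is never blocked and earns $TH(0)$ in expectation, which suffices by (3.5). So assume $K<T$.

### A.1 Description of the algorithm

**The wall rule.** This rule takes real *walls* $-K\le l_t\le u_t\le K$, all fixed when it starts, and a guess $y_t$ that may depend on the past. Put

$$\Lambda=576/\alpha,\qquad\beta(z)=\frac{\Lambda}{\Lambda+z^+},\qquad P_t=\beta(u_t-k_t),\qquad Q_t=\beta(k_t-l_t).$$

In an interior state, toss a fair coin. Use threshold $y_t$ on heads and $y_t+P_t-Q_t$ on tails. In states $\pm K$, bid 1 for the permitted gender.

**Search$(\sigma,n)$.** Starting from state 0, run the wall rule for $n$ slots with $u_t=-l_t=K/2+\sigma(t-1)$ and initial guess 0. In the $j$-th interior slot, set $G_j=2(\sigma\operatorname{sgn}y_t-\xi_t)$ on heads and $G_j=0$ on tails. Then replace the guess by the projection of $y_t-G_j/(\alpha j)$ onto $[-1,1]$. Return the average $y$ of the guesses used in interior slots.

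**Steer$(y,z,n)$.** Starting from state $k$, run the wall rule for $n$ slots with constant guess $y$. Put $\nu'=(z-k)/n$. When $s$ slots remain, the walls are

$$u=\min(K,\,z-\nu's+\sqrt s),\qquad l=\max(-K,\,z-\nu's-\sqrt s).$$

**Cell estimates.** Take cut points $-\infty=q^0<q^1\le\dots\le q^J$. For each $s\ge1$, take a sample of $M^s$ female slots played with threshold at least $q^s$. For $x\le q^J$ put

$$\tilde b(x)=p_f\sum_{s=1}^J\frac{\#\{\text{slots of sample }s\text{ with }q^{s-1}<Y\le\min(q^s,x)\}}{M^s}.$$

Only prices of auctions won are needed. Our sample sizes are fixed in advance, and slots are selected before their price is seen. Each sample is therefore i.i.d. with the law of $Y$. Different samples may overlap.

The estimate $\tilde a$ is the mirror image, obtained by exchanging the genders, $x$ with $-x$, and edge $k$ with edge $-1-k$. We write out the arguments for $b$ only.

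**Algorithm 1.** Its constants depend only on $\kappa$. First $\gamma$ is chosen small, then $C_2,C_3$ large. Finally $C_1$ is chosen so that Phases 1, 2 and 4 below take at most $C_1K^2\log T$ slots together.

*Short campaign, $T\le C_1K^2\log T$.* Put $\sigma=K/T$ and $n=\lfloor T/2\rfloor$. Run $y=\text{Search}(\sigma,n)$. Let $z$ be $T$ times the projection of $k_{n+1}/n+y$ onto $[-\sigma,\sigma]$. Run Steer$(y,z,T-n)$.

*Long campaign, $T>C_1K^2\log T$.* There are four phases.

1. **Search.** Run $y=\text{Search}(0,\lceil C_2K^2\log T\rceil)$.

2. **Pilot.** Consider the radii $R=2^s/K<4$, for $s=0,1,\dots$. Put $M_R=\lceil C_3K^2\log T\rceil$ for $R=1/K$, and $M_R=\lceil C_3R^{-3/2}\log T\rceil$ otherwise.
   - For each radius and each sign, run the wall rule with walls $\pm K$ and guess $y\pm R$ for $2\lceil4M_R/\kappa^2\rceil$ slots.
   - Among interior slots with heads, sample the first $M_R$ female slots for the sign $+$, and the first $M_R$ male slots for the sign $-$. If a sample is incomplete, abstain for the rest of the campaign.
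   - Let $b^0$ be the cell estimate with cut points $y+R$, clipped to $[0,p_f]$. Define $a^0$ symmetrically. Both are defined on all of $I$.

3. **Episodes**, until slot $T-K^2$. Start from the model $(a^0,b^0)$. Let $d^*$ be the largest power of two not exceeding $K$. In episode $j=0,1,\dots$:
   - Put $n=2^jK^2$ and $d^0=\max(1,2^{-j}d^*)$. The *scales* are the powers of two from $d^0$ to $d^*$. Their quotas are $M(d^*)=n$ and $M(d)=\lceil nd^{5/2}/K^3\rceil$ for $d<d^*$.
   - Follow a solution $\hat\lambda$ of (3.1) for the current model. Stop when, for every scale $d$, at least $M(d)$ female users have arrived in states $i>K-d$ and at least $M(d)$ male users in states $i<d-K$.
   - Form $\tilde b$ from the first $M(d)$ such female slots of the episode, with cut points $q_d=\min_{k\ge K-d}\hat\lambda_k$.
   - Put $\omega(x)=\gamma(1/K+|x-y|^{5/4})$. For $x\le q_{d^0}$, the next $\hat b(x)$ is $\tilde b(x)$ clipped to $[b^0(x)-\omega(x),b^0(x)+\omega(x)]\cap[0,p_f]$. For larger $x$ it is $b^0(x)$. Update $\hat a$ symmetrically.

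4. **Finish.** Run Steer$(y,K\operatorname{sgn}y,K^2)$.

**Steps to bound regret:**

1. Bound the cost of the wall rule (A.2), which settles short campaigns (A.3).
2. Bound the effect of model errors on the thresholds (A.4).
3. Show that each episode costs $O(1)$ (A.5).
4. Add the four phases (A.6).

### A.2 Cost of the wall rule

Fix $\lambda^\circ$ between $0$ and $\lambda^*$, and put $\nu=\phi(\lambda^\circ)$ and $\bar\xi_t=\mathbb E_t\xi_t$. The **cost** of a block of slots is

$$\mathbb E\sum_t\Big(H(\lambda^\circ)-\mathbb E_t[r_t-\lambda^\circ\xi_t]+(\bar\xi_t-\nu)^2\Big).$$

Both the reward shortfall and the square are nonnegative. Expectations are conditional on the history at the start of the block, whose slots we number from 1.

**Lemma 8.** *Run the wall rule for $n$ slots. Suppose $l_1\le k_1\le u_1$ and the walls move by at most 5 per slot. Write $\dot u_t=u_{t+1}-u_t$ and $\dot l_t=l_{t+1}-l_t$. Then*

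$$\mathrm{cost}+\mathbb E\operatorname{dist}(k_{n+1},[l_{n+1},u_{n+1}])\lesssim\log(2K)+\mathbb E\sum_t\Gamma_t,$$

*where*

$$\Gamma_t=\mathbb 1_{|k_t|<K}(y_t-\lambda^\circ)^2+((\nu-\dot u_t)^+)^2+((\dot l_t-\nu)^+)^2+(1+u_t-l_t)^{-2}.$$

*Proof.* Put $\psi(z)=\int_z^{2K}\beta$ and $\Psi_t=\psi(u_t-k_t)+\psi(k_t-l_t)$. Then $\Psi_1\lesssim\log(2K)$ and $\Psi_t\ge\operatorname{dist}(k_t,[l_t,u_t])$.

We have $|\beta'|\le\beta^2/\Lambda$, and $\beta$ changes by a factor at most 2 over distance 6. Dropping the index $t$, Taylor's formula gives

$$\mathbb E_t\Psi_{t+1}-\Psi_t\le(P-Q)(\bar\xi-\nu)+P(\nu-\dot u)+Q(\dot l-\nu)+\tfrac\alpha8(P^2+Q^2).$$

In an interior state, $\bar\xi=\frac12\phi(y)+\frac12\phi(y+P-Q)$. By (2.1) and the Lipschitz bound,

$$(P-Q)(\bar\xi-\nu)\le-\tfrac\alpha2(P-Q)^2+\kappa^{-1}|P-Q|\,|y-\lambda^\circ|.$$

In state $K$ we have $P=1\ge Q$ and $\bar\xi=-p_f\le\phi(\lambda^\circ+P-Q)$. So the same inequality holds there without its last term. State $-K$ is symmetric.

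Next, $P^2+Q^2\le2(P-Q)^2+3\min(P,Q)^2$ and $\min(P,Q)\lesssim(1+u-l)^{-1}$. Young's inequality now gives

$$\mathbb E_t\Psi_{t+1}-\Psi_t+\tfrac\alpha{16}(P^2+Q^2)\lesssim\Gamma_t.$$

The cost of a slot is $\lesssim P^2+Q^2+\Gamma_t$. In interior states this follows from the quadratic loss of a threshold error and the Lipschitz bound on $\phi$. At the boundary it holds because $P^2+Q^2\ge1$. Summing over $t$ proves the lemma. □

**Lemma 9.** *If $|z|\le K$, $|\nu'|\le4$ and $n\le T$, then* Steer$(y,z,n)$ *satisfies*

$$\mathrm{cost}+\mathbb E|k_{n+1}-z|\lesssim\log T+n/K^2+n(y-\lambda^\circ)^2+n(\nu'-\nu)^2.$$

*Proof.* The upper wall is $z-\nu's+F(s)$, where $F(s)=\min(K-z+\nu's,\sqrt s)$. This function is concave and $F(0)=0$. Hence $F(s)-F(s-1)\le F(s)/s\le s^{-1/2}$, so $\dot u\ge\nu'-s^{-1/2}$. Likewise $\dot l\le\nu'+s^{-1/2}$. The width satisfies $u-l\ge\min(K,\sqrt s)$, and both walls end at $z$. Apply Lemma 8. □

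For $\sigma\ge0$, the convex function $H(x)+\sigma|x|$ has a minimiser $\lambda^\circ$ between $0$ and $\lambda^*$. Then $\nu$ is a subgradient of $\sigma|\cdot|$ at $\lambda^\circ$, so

$$|\nu|\le\sigma,\qquad\nu\lambda^\circ=\sigma|\lambda^\circ|.\tag{A.1}$$

For $\sigma=0$ we have $\lambda^\circ=\lambda^*$ and $\nu=0$.

**Lemma 10.** *Let $\sigma\le1$, $\sigma n\le K/2$ and $n\le T$. With this $\lambda^\circ$,* Search$(\sigma,n)$ *has cost $\lesssim\log T+n/K^2$. With probability at least $1-2/T$, its output satisfies $(y-\lambda^\circ)^2\lesssim(\log T)/n$.*

*Proof.* Let $z_j$ be the guess in the $j$-th interior slot minus $\lambda^\circ$, and put $Z=\sum_jz_j^2$. The projected update gives

$$G_jz_j\le\tfrac{\alpha j}2(z_j^2-z_{j+1}^2)+\tfrac8{\alpha j},\qquad\text{so}\qquad\sum_jG_jz_j\le\tfrac\alpha2Z+\tfrac8\alpha(1+\log T).$$

The conditional mean of $G_j$ is $\bar G_j=\sigma\operatorname{sgn}y_t-\phi(y_t)$. By (2.1) and monotonicity of subgradients, $\bar G_jz_j\ge\alpha z_j^2$.

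Put $\mathcal M=\sum_j(\bar G_j-G_j)z_j$. Since $|G_j|\le4$, Hoeffding's lemma gives $\mathbb E\exp(s\mathcal M-8s^2Z)\le1$. Take $s=\alpha/32$. With probability at least $1-1/T$ we get $\mathcal M\le\frac\alpha4Z+\frac{32}\alpha\log T$, and hence $Z\lesssim\log T$. As $Z\le4T$ always, also $\mathbb EZ\lesssim\log T$. Lemma 8 and $|\nu|\le\sigma$ give the cost bound.

Each pair of consecutive slots contains an interior slot with conditional probability at least $\kappa$. If $n$ exceeds a large multiple of $\log T$, Chernoff's bound gives $\gtrsim n$ interior slots with probability at least $1-1/T$. Jensen's inequality then bounds $(y-\lambda^\circ)^2$. For smaller $n$ the claim is trivial. □

### A.3 Short campaigns

Here $T/K^2\lesssim\log T$. Take $\lambda^\circ$ as in (A.1) with $\sigma=K/T$, and put

$$\eta=|k_{n+1}/n-\nu|+|y-\lambda^\circ|.$$

The difference $k_{n+1}-n\nu$ is a martingale with bounded increments plus $\sum_t(\bar\xi_t-\nu)$. Lemma 10 and Cauchy–Schwarz therefore give $T\,\mathbb E\eta^2\lesssim\log T$.

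By (A.1), the projection of $\nu+\lambda^\circ$ onto $[-\sigma,\sigma]$ is $\nu$. Hence $|z-T\nu|\le T\eta$, and $z=T\nu$ whenever $\eta\le|\lambda^\circ|$. It follows that

$$\lambda^\circ z\ge K|\lambda^\circ|-T\eta^2,\qquad|\nu'-\nu|\le3\eta.$$

Also $|\nu'|\le4$, since $K<T$. Lemmas 9 and 10 yield

$$\mathbb E\sum_tr_t\ge TH(\lambda^\circ)+\lambda^\circ\mathbb Ek_{T+1}-O(\log T)\ge TH(\lambda^\circ)+K|\lambda^\circ|-O(\log T).$$

By (3.5), Theorem 5 holds for short campaigns.

### A.4 Perturbing the Bellman equation

In A.4 and A.5, hidden constants do not depend on $\gamma$, which is taken small in terms of $\kappa$. Put $\epsilon_k=1/K+d_k^{-5/4}$. Then

$$\epsilon_k\le2/d_k,\qquad\sum_k\epsilon_k\lesssim1,\qquad\sum_kd_k\epsilon_k^2\lesssim1.$$

Call numbers $(a_k,b_k)$ on the edges **admissible** if they differ from $a(\lambda_k),b(\lambda_k)$ by at most $c_0\epsilon_k/4$. They are then at least $c_0/2$. Let $\mu$ be the probability vector on states with $\mu_ka_k=\mu_{k+1}b_k=:J_k$.

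**Lemma 11.** *For admissible numbers, $J_k\asymp d_k^2/K^3$ and $\mu_i\asymp\bar d_i^2/K^3$. For any reals $e_i$, the system*

$$a_iw_i-b_{i-1}w_{i-1}=e_i-\bar e\qquad(-K\le i\le K),\tag{A.2}$$

*with the terms in $w_K$ and $w_{-K-1}$ omitted, has a unique solution $(w,\bar e)$. For any real $e^\circ$,*

$$|w_k|\lesssim\frac{S(d_k)}{d_k^2}+\frac{d_k\,S(K+1)}{K^3},\qquad S(d):=\sum_{i:\,\bar d_i\le d}\bar d_i^2\,|e_i-e^\circ|.\tag{A.3}$$

*Proof.* We have $J_k/J_{k-1}=a_k/b_{k-1}$. By (3.6), $\Delta_{k-1}/\Delta_k$ is the ratio of the averages of $a$ and $b$ over $[\lambda_{k-1},\lambda_k]$. Hence

$$\Big|\log\frac{J_k\Delta_k}{J_{k-1}\Delta_{k-1}}\Big|\lesssim\lambda_k-\lambda_{k-1}+\epsilon_k+\epsilon_{k-1}.$$

The right side has bounded sum, so all products $J_k\Delta_k$ are comparable. Lemma 4 and normalisation give the first claim.

Multiplying (A.2) by $\mu_i$ and summing shows that the system is equivalent to $\bar e=\sum_i\mu_ie_i$ and

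$$J_kw_k=\sum_{i\le k}\mu_i(e_i-\bar e)=-\sum_{i>k}\mu_i(e_i-\bar e).\tag{A.4}$$

Use the first sum for $k<0$ and the second for $k\ge0$. Only states with $\bar d_i\le d_k$ occur, and their mass is $\lesssim d_k^3/K^3$. Since $|\bar e-e^\circ|\lesssim S(K+1)/K^3$, we obtain (A.3). □

Call a model **accurate** if $|\hat a-a|$ and $|\hat b-b|$ are at most $5\gamma(1/K+|x-\lambda^*|^{5/4})$ at every $x\in I$.

**Lemma 12.** *For an accurate model the solution of (3.1) is unique, and $|\hat\lambda_k-\lambda_k|\lesssim\gamma\epsilon_k$.*

*Proof.* Take $w$ in the box $|w_k|\le\kappa c_0\epsilon_k/4$, and put $x=\lambda+w$. Then $a(x_k),b(x_k)\ge c_0/2$, so $x_k$ lies in the interior of $I$. Let $a_k,b_k$ be the averages of $a,b$ between $\lambda_k$ and $x_k$. They are admissible. Put

$$e_i=(\hat A-A)(x_i)+(\hat B-B)(x_{i-1}).$$

Then

$$\hat A(x_i)+\hat B(x_{i-1})=\rho+e_i-a_iw_i+b_{i-1}w_{i-1}.$$

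Let $\mathcal F(w)$ be the solution of (A.2) with these data. The map $\mathcal F$ is continuous, and each fixed point gives a solution of (3.1).

Take $e^\circ=(\hat A-A+\hat B-B)(\lambda^*)$. Both $x_i$ and $x_{i-1}$ are within $O(1/\bar d_i)$ of $\lambda^*$. Accuracy gives

$$|e_i-e^\circ|\lesssim\gamma\bar d_i^{-1}(1/K+\bar d_i^{-5/4}),\qquad S(d)\lesssim\gamma(d^2/K+d^{3/4}).$$

By (A.3), $|\mathcal F(w)_k|\lesssim\gamma\epsilon_k$. For small $\gamma$ the box is mapped into itself. Brouwer's theorem gives a solution $(\hat\lambda,\hat\rho)$ with the stated bound.

For uniqueness, note that $\hat a$ is positive near each $\hat\lambda_k$. Let $(x,\rho')$ be a solution with $\rho'\ge\hat\rho$. If $x_{k-1}\le\hat\lambda_{k-1}$, then $\hat A(x_k)\ge\hat A(\hat\lambda_k)$, so $x_k\le\hat\lambda_k$. By induction $x\le\hat\lambda$, and the equation in state $K$ gives $\rho'\le\hat\rho$. The same argument works with all inequalities reversed. Hence $\rho'=\hat\rho$ and $x=\hat\lambda$. □

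**Lemma 13.** *Follow the solution $\hat\lambda$ of an accurate model, from any state, for $\tau$ slots, where $\tau$ is an integrable stopping time. The rates $a(\hat\lambda_k),b(\hat\lambda_k)$ are admissible. With the corresponding $\mu$, the number $N_i$ of slots spent in state $i$ satisfies*

$$|\mathbb EN_i-\mu_i\mathbb E\tau|\lesssim\bar d_i.$$

*Proof.* Admissibility follows from Lemma 12. Solve (A.2) with $e$ the indicator of state $i$. A function of the state with increments $w_k$ then has drift $\mathbb 1_{k_t=i}-\mu_i$. By optional stopping, the quantity to bound is at most $\sum_k|w_k|$.

By symmetry take $i\ge0$. Formula (A.4) gives $|w_k|\lesssim\mu_id_k$ for $k<0$ and for $k\ge i$. For $0\le k<i$ it gives $|w_k|\lesssim\mu_iK^3/d_k^2$, and here $d_k\ge\bar d_i$. The sum is $\lesssim\mu_i(K^2+K^3/\bar d_i)\lesssim\bar d_i$. □

### A.5 Regret of an episode

Call the first two phases **successful** if $|y-\lambda^*|\le1/K$, all pilot samples are complete, and $|a^0-a|,|b^0-b|\le\omega$ on $I$. In that case every model used in Phase 3 is within $2\omega$ of the truth, hence accurate. Moreover, clipping never increases an estimation error.

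**Lemma 14.** *Condition on a successful history and let Phase 3 run indefinitely. In each episode, the expected sum of the gaps in (3.3), taken with $x=\lambda$, is $\lesssim1$.*

*Proof.* Condition on the history at the start of episode $j$. Write

$$w=\hat\lambda-\lambda,\qquad\mathcal E_j=\frac n{K^3}\sum_kd_k^2w_k^2.$$

**Step 1: length and cost.** Let $\tau_d$ be the time needed to fill the female quota at scale $d$. Apply Lemma 13 to truncations of $\tau_d$ and sum over the states $i>K-d$. This gives $(d/K)^3\,\mathbb E\tau_d\lesssim M(d)+d^2$.

Thus $\mathbb E\tau_{d^*}\lesssim n$, and $\mathbb E\tau_d\lesssim nd^{-1/2}+K^3/d$ at the other scales. Since $d^0\ge K^3/(2n)$, summing over scales and genders bounds the expected length of the episode by $O(n)$.

A slot in state $i$ has gap $\lesssim w_i^2+w_{i-1}^2$. By Lemmas 12 and 13, the expected sum of gaps is

$$\lesssim\sum_kw_k^2\Big(\frac{nd_k^2}{K^3}+d_k\Big)\lesssim\mathcal E_j+1.\tag{A.5}$$

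It remains to show that $\mathbb E\mathcal E_j\lesssim1$.

**Step 2: the cut points.** For $k\ge0$, Lemma 4 gives $\lambda_k-\lambda_{K-2d_k}\gtrsim1/d_k$. Since $|w_k|\lesssim\gamma/d_k$, we get $\hat\lambda_k\ge\lambda_{K-2d_k}$. Consequently

$$q_d\ge\lambda_{K-2d},\qquad|q_d-\lambda^*|\lesssim1/d.\tag{A.6}$$

For the second claim, consider the edges $k\ge K-d$. Those with $d_k\ge d/2$ have $|\hat\lambda_k-\lambda^*|\lesssim1/d$. The others have $\hat\lambda_k\ge\lambda_{K-d}$.

**Step 3: the next model.** Let $(\hat a,\hat b)$ now denote the model built at the end of the episode, and let $\|\cdot\|$ be the conditional $L^2$ norm.

The term of $\tilde b$ at scale $d^*$ has standard deviation at most $n^{-1/2}$. For $d<d^*$, the cell $(q_{2d},q_d]$ has probability $\lesssim1/d$ by (A.6). Its term has standard deviation

$$\lesssim(dM(d))^{-1/2}\le\sqrt{K^3/n}\;d^{-7/4}.$$

At a point $x\le\lambda_k$ this term vanishes unless $q_{2d}<\lambda_k$, which by (A.6) forces $d_k<4d$. Since $\tilde b$ is unbiased, the triangle inequality gives

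$$\|\hat b(x)-b(x)\|\lesssim n^{-1/2}+\sqrt{K^3/n}\;d_k^{-7/4}\qquad\text{for }x\le\min(\lambda_k,q_{d^0}).$$

The part of $[\lambda_{k-1},\lambda_k]$ above $q_{d^0}$ is empty unless $d_k<2d^0$. On that part the error is $\lesssim\gamma/d_k$, by accuracy. If $d^0=1$, this part occurs only for $k=K-1$. Its length is then at most $|w_{K-1}|$, because $q_1=\hat\lambda_{K-1}$.

Put $\zeta=1$ if $d^0>1$, and $\zeta=\gamma(|w_{-K}|+|w_{K-1}|)$ if $d^0=1$. Define

$$e_i=(\hat A-A)(\lambda_i)+(\hat B-B)(\lambda_{i-1}),$$

so that

$$e_{k+1}-e_k=\int_{\lambda_{k-1}}^{\lambda_k}(\hat b-b)-\int_{\lambda_k}^{\lambda_{k+1}}(\hat a-a).$$

Both intervals have length $\lesssim d_k^{-2}$. The bounds above and their mirror images give

$$\|e_{k+1}-e_k\|\lesssim d_k^{-2}\Big(n^{-1/2}+\sqrt{K^3/n}\;d_k^{-7/4}\Big)+\zeta d_k^{-3}\,\mathbb 1_{d_k<2d^0}.$$

All edges between states $0$ and $i$ have $d_k\ge\bar d_i$. Summing over them,

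$$\bar d_i^2\,\|e_i-e_0\|\lesssim\bar d_i\,n^{-1/2}+\sqrt{K^3/n}\;\bar d_i^{-3/4}+\zeta\,\mathbb 1_{\bar d_i<2d^0}.$$

With $e^\circ=e_0$ we obtain

$$\|S(d)\|\lesssim d^2n^{-1/2}+\sqrt{K^3/n}\;d^{1/4}+\zeta\min(d,d^0).\tag{A.7}$$

**Step 4: the next thresholds.** Let $\lambda+w'$ solve the new model. Let $a_k,b_k$ be the averages of $\hat a,\hat b$ between $\lambda_k$ and $\lambda_k+w'_k$, or their values at $\lambda_k$ if $w'_k=0$. These numbers are admissible, by accuracy and Lemma 12.

Subtracting the two Bellman equations shows that $w'$ solves (A.2) with the $e_i$ of Step 3. The bound (A.3) holds on every sample path. Each term of (A.7), divided by $d^3$, is decreasing in $d$. Therefore

$$\|w'_k\|\lesssim n^{-1/2}+\sqrt{K^3/n}\;d_k^{-7/4}+\zeta d_k^{-2}\min(d_k,d^0).$$

Square this, multiply by $2nd_k^2/K^3$, and sum over $k$. We get

$$\mathbb E[\mathcal E_{j+1}\mid\text{history}]\lesssim1+\zeta^2nd^0/K^3.$$

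If $d^0>1$, then $nd^0/K^3\le1$. If $d^0=1$, then $\zeta^2n/K^3\le2\gamma^2\mathcal E_j$. For small $\gamma$ it follows that

$$\mathbb E\mathcal E_{j+1}\le O(1)+\tfrac12\,\mathbb E\mathcal E_j.$$

Finally $\mathcal E_0\lesssim1$, because $n=K^2$ and $|w_k|\lesssim1/d_k$. Hence $\mathbb E\mathcal E_j\lesssim1$ for all $j$, and (A.5) finishes the proof. □

### A.6 Summing over the phases

Consider a long campaign and take $\lambda^\circ=\lambda^*$. We bound the expected sum of

$$L_t=\rho-r_t+\lambda^*\xi_t$$

in each phase. Since $\rho\le H(\lambda^*)$, this sum is at most the cost defined in A.2.

**Phase 1.** By Lemma 10 the cost is $O(\log T)$. For large $C_2$, we have $|y-\lambda^*|\le1/K$ with probability at least $1-2/T$.

**Phase 2.** Condition on that event. In a block of radius $R$ we have $\Gamma_t\lesssim R^2$. One application of Lemma 8 to the whole phase bounds its cost by

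$$O\Big(\log(2K)+\sum_RM_RR^2\Big)=O(\log T).$$

Each pair of slots supplies a sample point with conditional probability at least $\kappa^2/2$. By Chernoff's bound, a sample is incomplete with probability at most $e^{-M_R/4}$, and $M_R\ge(C_3/8)\log T$. For the analysis, complete any such sample with fictitious independent draws.

A cell of radius $R>1/K$ has probability at most $R/\kappa$. Divide each cell into $M_R\le T$ pieces of equal probability. Apply Bernstein's inequality at their endpoints, and use monotonicity between endpoints. With probability at least $1-1/(2T)$, simultaneously for all $R>1/K$, the uniform error of the term of radius $R$ is

$$\lesssim\sqrt{R\log T/M_R}+\log T/M_R\lesssim C_3^{-1/2}R^{5/4},$$

and the error of the first term is $\lesssim C_3^{-1/2}/K$. The constants here do not depend on $C_3$.

At a point $x$, only the first cell and the cells with $R<2|x-y|$ contribute. Summing the geometric series and taking $C_3$ large makes the total error at most $\omega(x)$. So the first two phases are successful with probability at least $1-3/T$. Since $L_t$ is bounded, failures contribute $O(1)$ in total. Condition on success from now on.

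**Phase 3.** Episode $j$ lasts at least $2^j$ slots, so only episodes $j\le\log_2T$ can start. Gaps are nonnegative, so Lemma 14 bounds their expected sum by $O(\log T)$.

By (3.3), the expected sum of $L_t$ differs from that of the gaps by at most the span of $i\mapsto h_\lambda(i)+\lambda^*i$. By Lemma 4 this span is at most

$$\sum_k|\lambda_k-\lambda^*|\lesssim\log(2K).\tag{A.8}$$

**Phase 4.** Here $|\nu'|\le2/K$. Lemma 9 bounds both the cost and $\mathbb E|k_{T+1}-K\operatorname{sgn}y|$ by $O(\log T)$. The signs of $y$ and $\lambda^*$ agree unless $|\lambda^*|\le1/K$. Hence $\lambda^*\mathbb Ek_{T+1}\ge K|\lambda^*|-O(\log T)$.

Adding the phases,

$$\mathbb E\sum_tr_t=T\rho+\lambda^*\mathbb Ek_{T+1}-\mathbb E\sum_tL_t\ge T\rho+K|\lambda^*|-O(\log T).$$

By (3.4) and (A.8), $\mathrm{OPT}_T\le T\rho+K|\lambda^*|+O(\log T)$. This proves Theorem 5. □

### A.7 Regret bound for arbitrary distributions

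We prove Theorem 7(a) by optimism, as in [10, 1], but share each observation among all lower bids. Assume $K\le T$, since the bound is otherwise trivial. Put $\iota=\log(8T/\delta)$.

**Algorithm 2.** For $z\in[0,1]$, let $N_{\theta,t}(z)$ count the slots before $t$ with gender $\theta$ and bid at least $z$. Let $\hat g_{\theta,t}(z)$ be the fraction of them with price at most $z$, which is observable. Define

$$\bar g_{\theta,t}(z)=\min_{s\le t}\ \min\Big(1,\ \hat g_{\theta,s}(z)+\sqrt{\iota/N_{\theta,s}(z)}\Big).$$

A term with zero count equals 1, and $\bar g=1$ for $z>1$. Follow a solution $(\bar\lambda,\bar\rho)$ of (3.1) for the model

$$\hat a(x)=p_m\bar g_m(v_m-x),\qquad\hat b(x)=p_f\bar g_f(v_f+x).$$

Recompute it whenever $\sum_\theta\int_0^1\bar g_{\theta,t}$ has fallen by at least $\sqrt{K/T}$ since the last computation. There are at most $1+2\sqrt{T/K}$ episodes.

**Analysis.** Call $(\theta,z)$ *bad* if $|\hat g_{\theta,t}(z)-g_\theta(z)|>\sqrt{\iota/N_{\theta,t}(z)}$ for some $t$ with positive count. By Hoeffding's inequality, a fixed pair is bad with probability at most $2Te^{-2\iota}\le\delta/(4T)$. By Fubini's theorem and Markov's inequality, the bad pairs have total length at most $1/T$ with probability at least $1-\delta/2$.

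On this event, $A(\bar\lambda_i)+B(\bar\lambda_{i-1})\le\bar\rho+1/T$ in every state and episode. So $\rho\le\bar\rho+1/T$ by (3.3).

Let $O_t$ be the integral of $\bar g_\theta-g_\theta$ from 0 to the bid of slot $t$, using that slot's gender and the episode's $\bar g$. Set $O_t=0$ on abstention. By (3.1) and (3.3),

$$r_t+h_{\bar\lambda}(k_{t+1})-h_{\bar\lambda}(k_t)+O_t-\bar\rho$$

is a martingale difference bounded by an absolute constant. By Azuma's inequality, its sum is at least $-O(\sqrt{T\iota})$ with probability at least $1-\delta/2$. The $h$ terms sum to at most $2K$ per episode, hence to $O(\sqrt{KT})$.

Replacing the episode's $\bar g$ by the current one changes each $O_t$ by at most $\sqrt{K/T}$. For a pair that is not bad, the current error is at most $2\sqrt{\iota/\max(1,N_{\theta,t}(z))}$. Summed over the slots that increase this count, it is $O(\sqrt{T\iota})$. Bad pairs contribute at most 1 in total. Integrating over $z$ gives

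$$\sum_tO_t=O(\sqrt{KT}+\sqrt{T\iota}).$$

Finally, $\mathrm{OPT}_T\le T\rho+K$ by (3.4). Theorem 7(a) follows. □

## Appendix B - Lower bounds on the regret

Throughout, $p_m=p_f=v_m=v_f=\frac12$, feedback is public, and hidden constants are absolute.

### B.1 Regular markets

For $\vartheta\in[\frac1{20},\frac1{10}]$, let both $X$ and $Y$ have density $1+2\vartheta x$ on $I=[-\frac12,\frac12]$. Then

$$a+b=\tfrac12,\qquad2b(x)=\tfrac12+x-\vartheta(\tfrac14-x^2).$$

The density lies in $[0.9,1.1]$ and $|\lambda^*|<0.03$. So these markets are $\frac14$-regular.

Let $V_s(i)$ be the optimal value with $s$ slots left, and put $\lambda_{s,k}=V_s(k)-V_s(k+1)$. Dynamic programming gives

$$V_{s+1}(i)=V_s(i)+A(\lambda_{s,i})+B(\lambda_{s,i-1}).$$

Thus $\lambda_{0,\cdot}=0$ and $\lambda_{s+1,\cdot}=\mathcal T(\lambda_{s,\cdot})$, with $\mathcal T$ the map (3.2) for the true model. By monotonicity of that map, $\lambda_{s,k}$ lies in $I$ and is non-decreasing in $k$.

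An additional slot adds at most $H(0)=\frac18$ to the value. In state $K$ this gives $B(\lambda_{s,K-1})\le\frac18$, whereas $B(\frac14)\ge0.9\cdot\frac9{64}>\frac18$. Together with the same argument in state $-K$, this shows $|\lambda_{s,k}|\le\frac14$ on all edges.

**Lemma 15.** *If $s\ge480K$, then $\partial_\vartheta\lambda_{s,k}\ge1/1944$ on every edge.*

*Proof.* Consider a walk on the edges. From edge $k$, with $s+1$ steps left, it stays with probability $\frac12$, moves up with probability $a(\lambda_{s,k+1})$, and moves down with probability $b(\lambda_{s,k-1})$. It is killed with the remaining probability

$$\pi_{s,k}=b(\lambda_{s,k+1})-b(\lambda_{s,k-1}).$$

Let $\mathcal P_s$ be this substochastic kernel. Let $U_{s,k}$ be the probability of being killed when starting from $k$ with $s$ steps left. Write $\int$ for the integral over $[\lambda_{s,k-1},\lambda_{s,k+1}]$. Then

$$\begin{aligned}
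U_{s+1,k}&=(\mathcal P_sU_{s,\cdot})_k+\pi_{s,k},\\
\lambda_{s+1,k}&=(\mathcal P_s\lambda_{s,\cdot})_k+\textstyle\int x\,db(x),\\
\partial_\vartheta\lambda_{s+1,k}&=(\mathcal P_s\partial_\vartheta\lambda_{s,\cdot})_k+\tfrac12\textstyle\int(\tfrac14-x^2)\,dx.
\end{aligned}$$

The second line is (3.2) integrated by parts. The third is (3.2) differentiated in $\vartheta$.

The last term of the second line has absolute value at most $\pi_{s,k}/2$. The function $\frac14-x^2$ is concave, nonnegative on $I$, and at least $\frac3{16}$ at $\lambda_{s,k}$. Its average over the interval is therefore at least $\frac3{32}$. Since $\pi_{s,k}$ is at most $0.55$ times the length of the interval, the last term of the third line is at least $\pi_{s,k}/12$. By induction,

$$|\lambda_{s,k}|\le U_{s,k}/2,\qquad\partial_\vartheta\lambda_{s,k}\ge U_{s,k}/12.$$

As $\lambda_{s+1,k}\ge\lambda_{s,k-1}$, the expected displacement in one step is

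$$\tfrac12-2b(\lambda_{s,k-1})-\pi_{s,k}\ \ge\ \tfrac12-2b(\lambda_{s+1,k})-\pi_{s,k}\ \ge\ \tfrac1{80}-U_{s+1,k}-\pi_{s,k}.$$

Start a walk at $(s,k)$, put $U=U_{s,k}$, and sum this inequality over the steps at which the walk is alive. At each step it is alive with probability at least $1-U$. The probability that it is alive then and killed afterwards is at most $U$. The $\pi$ terms have expected sum at most 1. The total displacement is at most $2K$, so

$$2K\ge s\Big(\frac{1-U}{80}-U\Big)-1.$$

For $s\ge480K$ this gives $U\ge1/162$, and the lemma follows. □

*Proof of Theorem 6.* By (3.3), $\mathrm{OPT}_T-\mathbb E\sum_tr_t$ is the expected sum of the gaps relative to $\lambda_{T-t,\cdot}$.

Fix $t\le T/2$ and put $k=\min(k_t,K-1)$. Let $x_t\in I$ be the threshold the learner would use for a male user if $k_t<K$, and for a female user otherwise. Abstention is almost surely equivalent to bidding zero. Since the density is at least $0.9$, the expected gap is $\gtrsim\mathbb E(x_t-\lambda_{T-t,k})^2$.

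Let $\hat\vartheta_t$ be the parameter for which $\lambda_{T-t,k}$ is closest to $x_t$. It depends only on the first $t-1$ slots and the learner's randomness. Since $T-t\ge480K$, Lemma 15 gives

$$|\hat\vartheta_t-\vartheta|\lesssim|x_t-\lambda_{T-t,k}|.$$

We use the van Trees inequality [7]. Take a smooth prior density that vanishes at the ends of the parameter interval and has finite Fisher information $F_0$. Suppose the observations are i.i.d. from a smooth family with common support and Fisher information at most $F_1$. Then every estimator based on $t-1$ observations has Bayes squared error at least $1/(F_0+(t-1)F_1)$.

Here the score is $2x/(1+2\vartheta x)$, so $F_1\le2$. The gap of slot $t$, averaged over the prior, is thus $\gtrsim1/t$. Summing over $t\le T/2$ proves the theorem. □

### B.2 Arbitrary distributions

*Proof of Theorem 7(b).* Let $K=1$. In market $\pm$, both prices equal 0 with probability $\frac23\pm\varepsilon$ and $\frac38$ otherwise, where $\varepsilon\le\frac16$.

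Equation (3.1) is solved by $\lambda_0=-\lambda_{-1}=x$, where $x$ is the root of

$$\mathbb E(X-x)^+-\tfrac12(\mathbb EX+x).$$

This function has slope in $[-\frac32,-\frac12]$ and equals $\pm3\varepsilon/16$ at $\frac18$. Hence $\pm(x-\frac18)\in[\varepsilon/8,3\varepsilon/8]$.

Count abstention as a bid below $\frac38$. Each of the following errors has expected gap $\gtrsim\varepsilon$:

- bidding at least $\frac38$ in state 0, in market $+$;
- bidding below $\frac38$ in state 0, in market $-$;
- bidding below $\frac38$ for the permitted gender in a boundary state, in either market.

Let $N^\pm$ count the decisions that are errors for market $\pm$. Let $N_0$ count slots in state 0, and $N'$ errors of the third kind. A boundary slot has a permitted user with probability $\frac12$. Such a slot either counts in $N'$ or leads to state 0. Thus $(T-\mathbb EN_0)/2\le\mathbb EN'+\mathbb EN_0+1$. In either market it follows that

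$$\mathbb E(N^++N^-)\ge\mathbb E(N_0+N')\ge(T-2)/3.$$

By Pinsker's inequality, the laws of the history in the two markets are at total variation distance $O(\varepsilon\sqrt T)$. Take $\varepsilon$ to be a small multiple of $T^{-1/2}$. For $T\ge4$ we get $\mathbb E_+N^++\mathbb E_-N^-\gtrsim T$. So in one of the markets the expected sum of gaps is $\gtrsim\sqrt T$.

Since $|h_\lambda|\le1$, (3.3) shows that $\mathrm{OPT}_T-\mathbb E\sum_tr_t$ is at least this sum minus 2. For $T<4$ the claim is trivial with $c\le1$. □
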